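# How Much Can a Time-Sensitive Recommender Gain Over Recency?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hawkes recommender learns an intensity for every user-item pair and sorts the items by it. A far simpler rule sorts them by when they were last consumed. We determine how far this rule can fall behind an oracle that knows the true parameters and the entire history, in the stationary regime and for every nonincreasing triggering kernel. The mean rank under recency is at most $\pi/2$ times that of the oracle. This extends a classical theorem on self-organizing lists from i.i.d. requests to self-exciting ones. For top-$k$ lists, we find the exact worst-case miss rate of recency at every $k$ and every value of the oracle's miss rate. Consequently, recency loses at most $0.2905\ldots$ in hit rate, and a recency list of length $2k+1$ misses at most $1.279$ times as often as the oracle's list of length $k$. The last timestamp also predicts the returning time within a constant factor. With delayed kernels, in contrast, the oracle's advantage in mean rank is unbounded.

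## 1 Introduction

People return to the same songs, stores and services, and each visit makes another more likely for a while. Du, Wang, He and Song [1] built a recommender on this observation. They attach a self-exciting process to each user-item pair, tie the parameters together through two low-rank matrices, and rank items by their current intensity. The method is scored by the mean rank of the consumed item and by the absolute error of the predicted returning time.

Self-excitation also favors a competitor that is absent from their comparison: put the most recently consumed items first. This rule has no parameters and keeps one timestamp per item. It cannot tell a lifelong favorite from an item sampled once by accident, so one might expect it to do arbitrarily badly when the items differ widely. We ask two questions: (1) *if the Hawkes model is exactly true and perfectly learned, how much better than recency can it be?* and (2) *which feature of the model makes a large gain possible?*

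We answer the first with sharp bounds that do not depend on the base intensities, the strength of excitation, the bandwidths or the number of items. The main ones are a factor $\pi/2$ for the mean rank (Theorem 1) and an exact curve for the top-$k$ miss rate (Theorem 2). The worst cases have no self-excitation at all. For the second question, the shape of the kernel is decisive: the bounds hold whenever it is nonincreasing, and the gain is unbounded for Weibull kernels with a delayed peak (Theorem 7).

**Related Work.** Ranking by recency is the move-to-front rule, and its top $k$ items form a least-recently-used (LRU) cache. For i.i.d. requests, Chung, Hajela and Seymour [2] proved that move-to-front is within $\pi/2$ of the best static list, matching an example of Gonnet, Munro and Suwanda [3]. Coester [4] surveys this setting and proves that transposition is nearly optimal in it. The guarantees of Sleator and Tarjan [5] cover arbitrary sequences, but their benchmark pays for reorganizing. Our oracle reorders continuously for free, and Theorem 7 shows that no constant holds against it in general.

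For LRU with i.i.d. requests, Franaszek and Wagner [6] gave distribution-free bounds, and Kumar et al. [7] recently bounded the competitive ratio by a polynomial in an entropy parameter. The extremal family in Theorem 2 is not new. As we recall it, Hasslinger et al. [8] put it forward as the worst case and computed a deficit of about 29%. We know of no earlier proof that it is extremal, even for i.i.d. requests. For stationary point processes, Panigrahy et al. [9] proved that ranking by intensity is optimal and compared it with LRU by simulation. Jiang, Nain and Towsley [10] justified a large-cache approximation of LRU. Our comparison is non-asymptotic and sharp.

## 2 Background on Stationary Point Processes

All processes below are simple, stationary and almost surely nonempty, with finite rate. Seen from time $0$, a process has a history $\mathcal T$, a conditional intensity $\lambda$, an *age* $B$ (the time since its last event), and a *returning time* $T$ (the time until its next event).

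Let $f(t)$ be the expected number of events per unit time whose preceding gap exceeds $t$. Clearly $f$ is nonincreasing. The Palm–Khinchin formula [11] states that
$$\text{both } B \text{ and } T \text{ have density } f. \tag{1}$$
We also use the standard fact that, at a typical event of one process, any processes independent of it keep their stationary law and remain independent of it.

We write $H_k=\sum_{j\le k}1/j$, with $H_0=0$. The Lambert function $W$ is defined for $z>0$ by $W(z)e^{W(z)}=z$.

## 3 Recency and the Oracle

### 3.1 Fading Intensities

Fix a user. In the model of [1], items $i=1,\dots,n$ generate independent processes with intensities
$$\lambda_i(t)=\mu_i+\alpha_i\sum_{s\in\mathcal T_i,\ s<t}\gamma(t-s), \tag{2}$$
where $(\mu_i)$ and $(\alpha_i)$ are the user's rows of the matrices $\mathbf\Lambda_0$ and $\mathbf A$. We take the stationary version, with $\mu_i>0$ and $\alpha_i\int\gamma<1$, and abbreviate $\lambda_i=\lambda_i(0)$.

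Our ranking bounds use one property of (2). Call a family of independent stationary processes **fading** if
$$\mathbb P(T_i>t\mid\mathcal T)=\exp\Big(-\int_0^t h_i(s)\,ds\Big),$$
where the hazard $h_i$ depends on the history of item $i$, is nonincreasing, and satisfies $h_i\le\lambda_i$. In words, an intensity does not rise between events. We take $h_i$ right-continuous.

Model (2) is fading whenever $\gamma$ is nonincreasing, because $h_i(t)=\mu_i+\alpha_i\sum_{s<0}\gamma(t-s)$. This covers the exponential kernel used in [1], power laws, and Weibull or log-logistic densities of shape at most one. The kernel may differ between items.

### 3.2 Two Recommenders and Their Scores

The **oracle** sorts the items by decreasing $\lambda_i$. **Recency** sorts them by increasing age $B_i$.

Choose the unit of time so that $\mathbb E\sum_i\lambda_i=1$. If a stationary rule gives item $i$ the rank $r_i$ at time $0$, its mean rank and top-$k$ miss rate per event are
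$$R=\mathbb E\sum_i\lambda_i r_i,\qquad m_k=\mathbb E\sum_i\lambda_i\mathbf 1\{r_i>k\}.$$
The oracle minimizes both among all rules that do not see the future. Its scores are denoted $R^*,m_k^*$, and those of recency $R^{\rm rec},m_k^{\rm rec}$. Our upper bounds are concave in the oracle's score, so they remain valid when the events of many users are pooled.

## 4 Performance Guarantees

Complete proofs are in the Appendix.

### 4.1 Mean Rank

**Theorem 1.** *Every fading family satisfies*
$$R^{\rm rec}-\tfrac12\le\frac\pi2\Big(R^*-\tfrac12\Big).$$
*In particular $R^{\rm rec}\le\frac\pi2R^*$. The constant is optimal.*

### 4.2 Top-$k$ Recommendation

The worst case is described by an urn. It holds $k$ *favorites* of weight $1$, each removed when drawn, and one *novelty* of weight $\eta$, which is always put back. Each draw is proportional to weight. Let $D_k(\eta)$ be the expected number of novelties in the first $k$ draws, and put
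$$\Phi_k(x)=x+\frac{1-x}{k}\,D_k\Big(\frac{kx}{1-x}\Big),\qquad 0<x<1 .$$

**Theorem 2.** *For every fading family and $1\le k<n$,*
$$m_k^{\rm rec}\le\Phi_k(m_k^*).$$
*For every $k$ and $x\in(0,1)$, the supremum of $m_k^{\rm rec}$ over Poisson families with $m_k^*=x$ equals $\Phi_k(x)$.*

**Corollary 3.** *We have $\Phi_k(x)\le\Phi_\infty(x):=x+xW\big(\frac{1-x}x\big)$, and $\Phi_k(x)\to\Phi_\infty(x)$ as $k\to\infty$. Every fading family satisfies*
$$m_k^{\rm rec}\le(1+H_k)\,m_k^*,\qquad m_k^{\rm rec}-m_k^*\le\max_{v>0}\frac{v}{1+ve^v}=0.2905\ldots$$
*The first constant is optimal for each $k$. The second is the best that holds for all $k$.*

**Remark.** The difficulty is that the ages and the intensities are dependent functions of the same history. The proof first rewrites the miss rate of recency in terms of future returning times, which are independent given that history. It then follows the average hazard of those oracle-recommended items that have not yet returned. This average is a supermartingale.

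### 4.3 Longer Lists

The factor $1+H_k$ becomes a constant once recency may show proportionally more items.

**Theorem 4.** *For every fading family and all integers $k,d\ge1$,*
$$m^{\rm rec}_{k+d+1}\le\Big(1+W\Big(\frac{k}{ed}\Big)\Big)\,m_k^* .$$
*The constant is asymptotically optimal as $k\to\infty$ with $d/k$ fixed. In particular, $m^{\rm rec}_{2k+1}\le1.279\,m_k^*$.*

### 4.4 Returning-Time Prediction

The predictor of [1] is the conditional mean of $T$. We compare it with a multiple of the age, in the spirit of Gott's rule [12].

**Theorem 5.** *In model (2) with a nonincreasing kernel, predict $\widehat T=(\sqrt2-1)B$. Its mean absolute error is at most the following multiple of the error of each benchmark, computed with the true parameters. All four bounds are equalities for a Poisson process.*

| Time of prediction | Conditional mean | Best possible predictor |
|---|---|---|
| A fixed time | $e(\sqrt2-1)<1.13$ | $2(\sqrt2-1)/\ln2<1.20$ |
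| Just after a typical event ($B=0$) | $e/2<1.36$ | $1/\ln 2<1.45$ |

## 5 Worst Cases

### 5.1 Competitors

One might hope to improve the constants by storing several timestamps per item. Over the fading class, no fixed number helps.

**Theorem 6.** *Fix $L\ge1$, and let a rule rank the items as a function of the times elapsed since the last $L$ events of each item. Over fading families, its worst-case ratios satisfy $\sup R/R^*\ge\pi/2$ and $\sup m_k/m_k^*\ge1+H_k$.*

Thus recency is minimax optimal among these rules, for the mean rank and for every $k$ simultaneously. The hard families in this theorem are fading, but need not have the form (2).

### 5.2 Results

*How large is the loss?* Evaluating the urn gives
$$\Phi_1(x)=2x-x^2,\qquad \Phi_2(x)=x+\frac{x(1-x)(3+x^2)}{2(1+x)}.$$
Some worst-case miss rates of recency are listed below.

| Oracle's miss rate | 0.01 | 0.1 | 0.3 | 0.5 |
|---|---|---|---|---|
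| $k=1$ | 0.020 | 0.190 | 0.510 | 0.750 |
| $k=2$ | 0.025 | 0.223 | 0.550 | 0.771 |
| Supremum over $k$ | 0.044 | 0.268 | 0.578 | 0.784 |

The extremal examples in Section 4 are all Poisson. They belong to the model of [1], with $\mathbf A=0$ and $\mathbf\Lambda_0$ of rank one.

*Does the kernel matter?* The framework of [1] also permits Weibull kernels of large shape, whose influence peaks after a delay. These change the answer.

**Theorem 7.** *For every $C$, there is a stationary model (2) with identical items and a Weibull kernel such that $R^{\rm rec}\ge C\,R^*$.*

## 6 Conclusions

With a nonincreasing kernel, perfect knowledge of a Hawkes model improves on the last timestamp only by the amounts determined above. The results concern independent items in the stationary regime. They do not limit the gains from excitation between different items, or from predicting pairs unobserved in a short training window, which is the purpose of the low-rank structure. Within their scope, they make recency a natural baseline: a gain in mean rank beyond $\pi/2$ must come from something other than fading self-excitation.

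## 7 Appendix

### 7.1 Mean Rank

**Theorem 1.** *$R^{\rm rec}-\frac12\le\frac\pi2(R^*-\frac12)$, and the constant is optimal.*

*Proof.* At an event of item $i$, recency places $j$ ahead of $i$ exactly when the preceding gap of $i$ exceeds $B_j$. Such events occur at rate $\mathbb Ef_i(B_j)$. By (1),
$$R^{\rm rec}=1+\sum_{i\ne j}\int_0^\infty f_if_j. \tag{3}$$

Let $\widetilde T_i$ be exponential with rate $\lambda_i$ given the history. Its density $g_i(t)=\mathbb E[\lambda_ie^{-\lambda_it}]$ is nonincreasing. Since $h_i\le\lambda_i$, it is stochastically smaller than $T_i$. Using first that $f_j$ is nonincreasing, and then that $g_i$ is, we get for $i\neq j$
$$\int f_if_j\le\int g_if_j\le\int g_ig_j=\mathbb E\frac{\lambda_i\lambda_j}{\lambda_i+\lambda_j}.$$
The last equality uses the independence of $\lambda_i$ and $\lambda_j$. Including the diagonal terms,
$$R^{\rm rec}-\frac12\le\mathbb E\sum_{i,j}\frac{\lambda_i\lambda_j}{\lambda_i+\lambda_j},\qquad R^*-\frac12=\frac12\,\mathbb E\sum_{i,j}\min(\lambda_i,\lambda_j). \tag{4}$$

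It remains to apply the inequality behind [2],
$$\sum_{i,j}\frac{x_ix_j}{x_i+x_j}\le\frac\pi4\sum_{i,j}\min(x_i,x_j)\qquad(x_i>0),$$
whose proof we include. The right side minus the left is $\sum_{i,j}\sqrt{x_ix_j}\,K(\ln x_i-\ln x_j)$, where
$$K(y)=\frac\pi4e^{-|y|/2}-\frac1{2\cosh(y/2)},\qquad \widehat K(\omega)=\frac{\pi}{1+4\omega^2}-\frac{\pi}{\cosh\pi\omega}.$$
Since $\cosh\pi\omega\ge1+\pi^2\omega^2/2\ge1+4\omega^2$, the Fourier transform $\widehat K$ is nonnegative. Hence so is the sum.

For Poisson items with rates proportional to $i^{-2}$, the request sequence is i.i.d., and $R^{\rm rec}/R^*\to\pi/2$ as $n\to\infty$ [3]. $\square$

### 7.2 Three Lemmas

The first lemma extends the Poisson embedding of move-to-front [13]. Its leave-one-out step is standard in the analysis of LRU [10].

**Lemma A.** *Let $K<n$, and let $\tau_K$ be the $K$-th smallest of $T_1,\dots,T_n$. Then*
$$m_K^{\rm rec}=\mathbb E\sum_i h_i(\tau_K)\mathbf 1\{T_i>\tau_K\}.$$

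*Proof.* An event of $i$ is missed exactly when its preceding gap exceeds the $K$-th smallest of the other ages. By (1) and independence, this order statistic has the law of $\tau^{-i}$, the $K$-th smallest of $(T_j)_{j\ne i}$. Hence $m_K^{\rm rec}=\sum_i\mathbb Ef_i(\tau^{-i})$.

Since $f_i$ is the density of $T_i$, we have $f_i(t)=\mathbb E[h_i(t)\mathbf 1\{T_i>t\}]$ for almost every $t$. The variable $\tau^{-i}$ has a density and is independent of $(h_i,T_i)$, so it may be substituted for $t$. Finally, $T_i>\tau^{-i}$ holds exactly when $T_i>\tau_K$, and in that case $\tau^{-i}=\tau_K$. $\square$

Now condition on the history, writing $\mathbb E'$ and $\mathbb P'$. The $T_i$ become independent, with deterministic hazards $h_i$. Let $S$ be the oracle's top $k$ items, and set
$$a=\sum_{i\in S}\lambda_i,\qquad b=\sum_{i\notin S}\lambda_i,$$
$$Z(t)=\sum_{i\in S}\mathbf 1\{T_i>t\},\qquad V(t)=\sum_{i\in S}h_i(t)\mathbf 1\{T_i>t\}.$$
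Then $\mathbb Eb=m_k^*$ and $\mathbb Ea=1-m_k^*$. Under $\mathbb P'$, let $\Pi$ be a Poisson process of rate $b$, independent of $(T_i)_{i\in S}$. The process $\Pi-Z$ starts at $-k$ and increases by unit steps. Let $\sigma_d$ be the time at which it reaches $d$.

**Lemma B.** *For every integer $d\ge0$, $\;m^{\rm rec}_{k+d}\le m_k^*+\mathbb EV(\sigma_d)$.*

*Proof.* If $k+d\ge n$, the left side is zero. Otherwise, for each $j\notin S$, realize $T_j$ as the first retained point of a Poisson process of rate $\lambda_j$, where a point at $t$ is retained with probability $h_j(t)/\lambda_j$. Let $\Pi$ be the superposition of the unthinned processes.

At most $k-Z(t)+\Pi(t)$ items have returned by time $t$, so $\sigma_d\le\tau_{k+d}$. In Lemma A, the items outside $S$ contribute at most $b$. Those in $S$ contribute $V(\tau_{k+d})\le V(\sigma_d)$, because $V$ is nonincreasing. $\square$

**Lemma C.** *Let $Y$ be the number of novelties in the first $k$ draws of the urn. Then*
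$$\mathbb E[H_k-H_Y]=D_k(\eta)/\eta, \tag{5}$$
*and $D_k$ is concave on $(0,\infty)$.*

*Proof.* Run the urn in continuous time. Each favorite is drawn at rate $1$, and novelties arrive as a Poisson process $N$ of rate $\eta$. Let $Z_j$ be the number of favorites left after $j$ draws, so that $Z_k=Y$. Let $\sigma$ be the time of the $k$-th draw.

Optional stopping gives $D_k=\eta\,\mathbb E\sigma$. Before $\sigma$, some number $z\geq1$ of favorites remain, and $H_k-H_z$ jumps by $1/z$ at rate $z$. Hence $\mathbb E[H_k-H_Y]=\mathbb E\sigma$, which proves (5).

Let $P_j(t)$ be the probability of exactly $j$ draws by time $t$. Put $I_j=\int_0^\infty P_j\,dt$ and $J_j=\int_0^\infty tP_j\,dt$. As a mean holding time, $I_j=\mathbb E[1/(\eta+Z_j)]$. The Poisson law of $N(t)$ gives
$$\partial_\eta P_j=t(P_{j-1}-P_j),\qquad \eta tP_{j-1}(t)=\mathbb E[N(t);\ j\text{ draws by time }t].$$
After $j$ draws, $N=j-k+Z_j$. The integrands decay exponentially in $t$, locally uniformly in $\eta$, so integration yields
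$$\partial_\eta I_j=J_{j-1}-J_j,\qquad \eta J_{j-1}=\mathbb E\frac{j-k+Z_j}{\eta+Z_j}=1-(\eta+k-j)I_j,$$
with $J_{-1}=0$. Differentiating $D_k=\eta\sum_{j=0}^{k-1}I_j$ and using these identities,
$$D_k'=\sum_{j=0}^{k-1}I_j-1+\eta I_k,\qquad D_k''=-J_{k-1}+(\eta-1)(I_{k+1}-I_k).$$
Draw $k+1$ removes a favorite with conditional probability $Y/(\eta+Y)$. Therefore
$$D_k''=\mathbb E\left[\frac{Y}{\eta+Y}\left(\frac{\eta-1}{(\eta+Y)(\eta+Y-1)}-\frac1\eta\right);\ Y\ge1\right]\le0.\qquad\square$$

### 7.3 Top-$k$ Recommendation

**Theorem 2.** *$m_k^{\rm rec}\le\Phi_k(m_k^*)$, and the bound is sharp at every point.*

*Proof.* Condition on the history and write $\sigma=\sigma_0$. Thus $\Pi(\sigma)=Z(\sigma)\le k$ and $\mathbb E'\sigma\le k/b$.

*Step 1: a supermartingale.* Let $Q=V/Z$ when $Z\ge1$, and $Q=0$ otherwise. Between returns, $Q$ is nonincreasing because the hazards are. When $Z\ge2$, the jumps caused by returns have compensator rate
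$$\sum_i h_i\Big(\frac{V-h_i}{Z-1}-\frac VZ\Big)=\frac{V^2-Z\sum_ih_i^2}{Z(Z-1)}\le0,$$
by Cauchy–Schwarz. Here the sums run over the items of $S$ that have not returned. When $Z=1$, a return sends $Q$ to zero. Hence $Q$ is a bounded supermartingale of integrable variation.

Almost surely $Q$ and $\Pi$ have no common jumps, so
$$V(\sigma)=\Pi(\sigma)Q(\sigma)=\int_{(0,\sigma]}Q(t-)\,d\Pi(t)+\int_{(0,\sigma]}\Pi(t-)\,dQ(t).$$
The last integrand is predictable and lies in $[0,k]$, so that integral has nonpositive expectation. Moreover, $H_k-H_{Z(t)}$ jumps by $1/Z$ at rate $V$, so its compensator is $\int_0^tQ$. It follows that
$$\mathbb E'V(\sigma)\le b\,\mathbb E'\!\int_0^\sigma Q\,dt=b\,\mathbb E'\big[H_k-H_{\Pi(\sigma)}\big]. \tag{6}$$

*Step 2: equal rates are worst.* If $Z$ is replaced by a pathwise smaller process and $\Pi$ is kept, then $\sigma$ and $\Pi(\sigma)$ can only decrease. The right side of (6) can therefore only increase. We first replace every $h_i$ by the constant $\lambda_i$, which makes each $T_i$ smaller under the usual coupling.

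Next we equalize the rates, as in the coupon collector problem [14]. Take two rates $p>a/k>q$. Generate their returning times from one Poisson process of rate $p+q$, labeling its points independently with probabilities $w=p/(p+q)$ and $1-w$. The earlier return is the first point. The later return is point number $\ell$, where $\ell$ is independent of the point locations and
$$\mathbb P(\ell>l)=w^l+(1-w)^l\qquad(l\ge1).$$
Replacing $(p,q)$ by $(a/k,\ p+q-a/k)$ moves $w$ closer to $1/2$ and makes $\ell$ stochastically smaller. So $Z$ can again be coupled to decrease pathwise. After at most $k-1$ replacements, all rates equal $a/k$.

The resulting system is the urn with $\eta=kb/a$. By (5) and (6),
$$\mathbb E'V(\sigma)\le\frac ak\,D_k\Big(\frac{kb}{a}\Big).$$

*Step 3: averaging.* By Lemma C, the right side is the perspective of a concave function, so it is jointly concave in $(a,b)$. Jensen's inequality and Lemma B give $m_k^{\rm rec}\le\Phi_k(m_k^*)$.

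*Sharpness.* Take $k$ Poisson items of rate $(1-x)/k$ and $M$ of rate $x/M$. For large $M$ we have $m_k^*=x$. By Lemma A, $m_k^{\rm rec}$ is the expected total rate of the items that are not among the first $k$ to return. As $M\to\infty$, the types of these $k$ returns converge in law to the urn draws, and the remaining rare items have total rate tending to $x$. Hence $m_k^{\rm rec}\to x+\frac{1-x}k\,\mathbb EY=\Phi_k(x)$. $\square$

*Proof of Corollary 3.* Put $\eta=kx/(1-x)$, $v=D_k(\eta)/\eta$ and $y=D_k(\eta)/k$. Then
$$\Phi_k(x)=x(1+v),\qquad y=\frac{vx}{1-x}.$$
By (5), $v\le H_k$. As $x\to0$, we have $Y\to0$ in probability and so $v\to H_k$. This gives the factor $1+H_k$ and its optimality.

Let $Y_j$ count the novelties in the first $j$ draws, for $j<k$. The next draw is a novelty with probability $q_j=\eta/(\eta+k-j+Y_j)$. For $u\in[0,1]$, both $q_j$ and $(1-u)^{Y_j}$ are nonincreasing in $Y_j$, so they are nonnegatively correlated. Induction and the AM–GM inequality give
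$$\mathbb E(1-u)^Y\le\prod_{j=0}^{k-1}(1-u\,\mathbb Eq_j)\le(1-uy)^k.$$
Since $H_m=\int_0^1\frac{1-(1-u)^m}{u}\,du$, it follows that
$$v=H_k-\mathbb EH_Y\le\int_y^1\frac{1-(1-u)^k}{u}\,du\le\ln\frac1y .$$
In the other direction, Jensen's inequality gives $v\ge\mathbb E\ln\frac{k+1}{Y+1}\ge-\ln(y+1/k)$. Thus
$$\frac{vx}{1-x}\le e^{-v}\le\frac{vx}{1-x}+\frac1k .$$
So $v\le W(\frac{1-x}x)$, with convergence as $k\to\infty$. Finally, $w=W(\frac{1-x}x)$ ranges over $(0,\infty)$, and $\Phi_\infty(x)-x=w/(1+we^w)$. This is maximal when $w^2e^w=1$, with value $0.2905\ldots$ $\square$

**Theorem 4.** *$m^{\rm rec}_{k+d+1}\le(1+c)\,m_k^*$ with $c=W(k/(ed))$, and the constant is asymptotically optimal.*

*Proof.* We may assume $k<n$. Note that $ke^{-1-c}=cd$, and that $(u-c)e^{-u}\le e^{-1-c}$ for all $u$. Condition on the history and take $u=\int_0^th_i$. Monotonicity gives $u\ge th_i(t)$, so
$$h_i(t)\,\mathbb P'(T_i>t)\le\frac{ue^{-u}}t\le\frac{c\,\mathbb P'(T_i>t)+e^{-1-c}}{t}. \tag{7}$$

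Write $\sigma=\sigma_{d+1}$. For $i\in S$, let $\sigma^{-i}\ge\sigma$ be the same hitting time computed with $T_i=\infty$. It is independent of $T_i$. Also, $T_i>\sigma^{-i}$ holds exactly when $T_i>\sigma$, and then $\sigma^{-i}=\sigma$. Substitute $t=\sigma^{-i}$ in (7), take expectations, and sum over $S$:
$$\mathbb E'V(\sigma)\le c\,\mathbb E'\frac{Z(\sigma)+d}{\sigma}=c\,\mathbb E'\frac{\Pi(\sigma)-1}{\sigma}\le c\,\mathbb E'\frac{\Pi(\sigma-)}{\sigma}.$$

Condition further on the path of $Z$. As $t$ decreases, $\Pi(t-)/t$ is a nonnegative martingale of mean $b$ for the filtration generated by $(\Pi(s-))_{s\ge t}$, and it is right-continuous in reversed time. Since
$$\{\sigma\ge t\}=\{\Pi(t-)-Z(t-)\le d\},$$
the time $\sigma$ is a stopping time for this filtration. Apply optional stopping starting from a time $t_0$, and then Fatou's lemma as $t_0\to\infty$. This gives $\mathbb E'[\Pi(\sigma-)/\sigma]\le b$. Lemma B now proves the bound.

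For sharpness, let $d=\delta k$. Take $k$ Poisson items of rate $1$ and $M$ of rate $d/M$; the normalization of time does not affect ratios. Let $M\to\infty$ and then $k\to\infty$. By the law of large numbers, $\tau_{k+d+1}$ converges in probability to the root of $1-e^{-t}+\delta t=1+\delta$, which is $t=1+c$. The fraction of the $k$ frequent items that have not returned tends to $e^{-1-c}=c\delta$. By Lemma A and bounded convergence, the ratio of miss rates tends to $(\delta+c\delta)/\delta=1+c$. $\square$

### 7.4 Returning Time

*Proof of Theorem 5.* Given the history, the survival function $F$ of $T$ is log-convex. Its mean $\nu$ is finite because the hazard is at least $\mu>0$. We use the classical comparison with an exponential law [15].

The function $\ln F(t)+t/\nu$ is convex and vanishes at $0$. So $F(t)-e^{-t/\nu}$ changes sign at most once, from negative to positive. Its integral is zero, and therefore $\int_z^\infty F\ge\nu e^{-z/\nu}$. For any prediction $z\ge0$,
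$$\mathbb E'|T-z|=z-\nu+2\int_z^\infty F\ \ge\ z-\nu+2\nu e^{-z/\nu}.$$
The right side equals $2\nu/e$ at $z=\nu$, and its minimum is $\nu\ln2$. Thus the two benchmarks have errors at least $(2/e)\,\mathbb ET$ and $(\ln2)\,\mathbb ET$, with equality for a Poisson process. This holds both at a fixed time and just after an event.

Just after an event, $\widehat T=0$ has error $\mathbb ET$, which gives the second row of the table. At a fixed time, stationarity gives $\mathbb P(B>s,\,T>t)=\mathbb P(T>s+t)$. Hence $\mathbb E\min(T,cB)=\frac c{1+c}\mathbb ET$, and
$$\mathbb E|T-cB|=\frac{1+c^2}{1+c}\,\mathbb ET.$$
At $c=\sqrt2-1$ this is $2(\sqrt2-1)\,\mathbb ET$, which gives the first row. $\square$

### 7.5 Worst Cases

In this subsection time is not normalized, so scores are divided by the total event rate.

*Proof of Theorem 6.* Fix positive rates $p_1,\dots,p_n$ summing to one, and assign them to the items by a uniformly random permutation $\varrho$. Item $i$ cycles through one *slow* exponential gap of rate $p_{\varrho(i)}$ and $L-1$ *fast* exponential gaps of rate $\beta>1$. For each $\varrho$, the infinite past determines the current phases almost surely. The intensities are therefore constant between events, and the stationary family is fading.

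Consider the cost $\mathbb E\sum_i\lambda_iw(r_i)$, with $w(r)=r-1$ or $w(r)=\mathbf 1\{r>k\}$. Let $c^{\rm rec}$ and $c^*$ be its values for recency and the oracle on Poisson items with rates $p$. Let $E$ be the event that all items are in a slow gap. Its probability is $1-O(1/\beta)$ and does not depend on $\varrho$.

Given $E$ and $\varrho$, the ages are independent exponentials of rates $p_{\varrho(i)}$. The $L-1$ preceding gaps of each item are fast, independent of the ages, and carry no information about $\varrho$. So, given $E$ and everything the rule sees, the posterior weight of $\varrho$ is proportional to $\exp(-\sum_ip_{\varrho(i)}B_i)$.

Suppose $B_i<B_j$. Of two permutations differing by a swap at $i$ and $j$, the one giving $i$ the larger rate has the larger weight. Hence the posterior mean intensities are ordered by recency. By rearrangement, the rule's cost averaged over $\varrho$ is at least $\mathbb P(E)\,c^{\rm rec}$. Some fixed $\varrho$ has at least this cost.

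The oracle's cost tends to $c^*$ as $\beta\to\infty$. Indeed, exactly one item is fast with probability $O(1/\beta)$. That item is ranked first, so the cost is then $O(1)$. Two or more items are fast with probability $O(\beta^{-2})$, at cost $O(\beta)$.

The total event rate tends to $L$. The rule's worst-case ratios are thus at least $(L+c^{\rm rec})/(L+c^*)$ for the mean rank, and $c^{\rm rec}/c^*$ for the miss rate. For the former, take $p_i\propto i^{-2}$ and let $n\to\infty$, so that $c^*\to\infty$ and the ratio tends to $\pi/2$ [3]. For the latter, use the Poisson examples behind Corollary 3. $\square$

*Proof of Theorem 7.* Give every item base intensity $\mu$, excitation $\alpha<1$ and kernel $\gamma_s(t)=st^{s-1}e^{-t^s}$. As $s\to\infty$, this density concentrates at $1$, while the event rate $\mu/(1-\alpha)$ of each item stays fixed. Formula (3) and the identity for $R^*$ in (4) do not require fading. They give
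$$\lim_{n\to\infty}\frac{R^{\rm rec}}{R^*}=\frac{2\int f^2}{\mathbb E\min(\lambda_1,\lambda_2)}. \tag{8}$$

Let $X_i=\lambda_i-\mu$, whose mean does not depend on $s$. An event at a lag within $\delta$ of $1$ has probability at most $2\delta\mu/(1-\alpha)$. The mean contribution to $X_i$ from all other lags tends to zero. So $X_i\to0$ in probability as $s\to\infty$. Since
$$\mathbb E\min(X_1,X_2)\le\delta+\mathbb EX_1\cdot\mathbb P(X_2>\delta)$$
for every $\delta>0$, the denominator of (8) tends to $\mu$.

By Cauchy–Schwarz, $\int f^2\ge2\,\mathbb P(T\le\frac12)^2$. In the cluster representation [16], ancestors arrive as a Poisson process of rate $\mu$. Each event has a Poisson($\alpha$) number of children, at independent delays with density $\gamma_s$. If $(t_e)$ are the times of a cluster started at $0$, then
$$\mathbb P\big(T>\tfrac12\big)=\exp\Big(-\mu\,\mathbb E\,\Big|\bigcup_e\big[-t_e,\tfrac12-t_e\big]\Big|\Big),$$
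where $|\cdot|$ is Lebesgue measure.

As $s\to\infty$, the events of generation $j$ converge to time $j$. By Fatou's lemma, the lower limit of the expected measure is at least $G/2$, where $G$ is the expected number of nonempty generations. Choose $\mu=1/G$. The lower limit of (8) is then at least $4(1-e^{-1/2})^2\,G$.

Finally, a critical Poisson branching process survives $j$ generations with probability asymptotic to $2/j$ (Kolmogorov's estimate). By monotone convergence, $G\to\infty$ as $\alpha\uparrow1$. Choosing $\alpha$, then $s$, then $n$ proves the theorem. $\square$
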